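\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\T}{\mathrm{T}}
\newcommand{\bt}{\mathrm{bt}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wtd}{\widetilde}
\newcommand{\what}{\widehat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{A Short Proof of the Error Bounds for\\ Approximate Balanced Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For large linear systems, balanced truncation is carried out with approximate
Gramians. Zhang and Li bounded the additional error that this causes, in the
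Hankel and $\cH_2$-norms. Their theorem concerns a stable, controllable and
observable system whose Hankel singular values have a gap at the truncation
order, and whose Gramians are approximated from below to a sufficiently small
tolerance $\epsilon$. We give a short proof of this theorem, with the same
hypotheses and the same constants. The proof consists of an explicit change of
basis and the resolvent identity, and it needs no perturbation theorem for
singular subspaces or for Lyapunov equations. Under the same hypotheses it also
covers the $\cH_\infty$-norm, and it lowers the additional error from
$O(\epsilon^{1/4})$ to $O(\epsilon)$, an order that cannot be improved in general.

\bigskip\noindent
{\bf Keywords:} model reduction, balanced truncation, approximate Gramian,
Hankel singular value, transfer function, error bound

\smallskip\noindent
{\bf Mathematics Subject Classification} 93B11, 93A15, 15A42
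\end{abstract}

\section{Introduction}\label{sec:intro}
The purpose of model reduction is to replace a large dynamic system by a small
one with nearly the same input-output behavior. We consider the linear
time-invariant system
\begin{equation}\label{eq:sys}
x'(t)=Ax(t)+Bu(t),\qquad y(t)=C^{\T}x(t),
\end{equation}
with $A\in\bbR^{n\times n}$, $B\in\bbR^{n\times m}$, $C\in\bbR^{n\times p}$ and
transfer function $H(s)=C^{\T}(sI-A)^{-1}B$. Any pair $X,Y\in\bbR^{n\times r}$
with $Y^{\T}X=I_r$ defines a reduced system of order $r$, with coefficient matrices
\begin{equation}\label{eq:proj}
(Y^{\T}AX,\;Y^{\T}B,\;X^{\T}C).
\end{equation}

Balanced truncation \cite{anto} obtains $X$ and $Y$ from the Gramians $P$ and $Q$
of \eqref{eq:sys}, and its transfer function $H_{\bt}$ obeys a classical error
bound. When $n$ is large, one has only low-rank approximations $\wtd P$ and
$\wtd Q$, and these lead to a different transfer function $\wtd H_{\bt}$.
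Zhang and Li \cite[Theorems 4.3 and 4.4]{zhli} gave explicit bounds on
$H_{\bt}-\wtd H_{\bt}$, and hence on $H-\wtd H_{\bt}$, in the Hankel and
$\cH_2$-norms. They assume that the system is stable, controllable and
observable, that its $r$th and $(r+1)$st Hankel singular values differ, and that
$\wtd P,\wtd Q$ approximate $P,Q$ from below with errors at most a sufficiently
small $\epsilon$. Their bounds on $H_{\bt}-\wtd H_{\bt}$ are of order
$\epsilon^{1/4}$. We restate their result in full as Theorem~\ref{thm:main}.

The proof in \cite{zhli}, which is the only one we know of, first completes the
low-rank factors to factors of $P$ and $Q$. It then block-diagonalizes a
perturbed product of the factors by a version of Stewart's theorem for the SVD
\cite{litz}, and follows the perturbation through to the reduced matrices.
Finally it estimates both Gramians of an error system of order $2r$ by a
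perturbation result for Lyapunov equations. The first and the last of these
steps each cost a square root.

Our proof has two steps. First, we substitute $\wtd P$ and $\wtd Q$ into the
relations $PY=X$ and $QX=Y\Sigma_1^2$ satisfied by the exact bases. The residuals
are $O(\epsilon)$, and the two resulting identities display a change of basis
that brings the approximate bases within $O(\epsilon)$ of the exact ones.
Second, we subtract the two transfer functions by the resolvent identity. The
theorem of Zhang and Li then follows by comparing constants, and no result of
\cite{zhli} or \cite{litz} is assumed.

Several ingredients have been used before. From \cite{zhli} we keep the plan of
comparing suitably chosen bases, the scaling \eqref{eq:XY}, and the observation
that approximation from below lowers the Hankel singular values. The estimate
drawn from \eqref{eq:coupled} is the argument behind the $\sin\theta$ theorems of
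Davis and Kahan \cite{daka} and Wedin \cite{wedi}. Padovan
\cite[Theorem 1]{pado} applies the theorems of Weyl and Wedin to the balancing
subspaces when $Q$ is replaced by an orthogonal compression. Gugercin, Sorensen
and Antoulas \cite{gusa} compare exact and approximate reduced systems in the
$\cH_\infty$-norm, to first order in the errors of the projection matrices.
Reis \cite[Theorem 3.1]{reis} uses the resolvent identity to prove
$\cH_\infty$-convergence, without a rate, of ADI-based balanced truncation in
Hilbert space. Our contribution is the choice of bases and the linear estimate in
Lemma~\ref{lm:bases}, which is accurate enough that the crudest resolvent bounds
finish the proof.

Sections~\ref{sec:BT} and~\ref{sec:aBT} describe exact and approximate balanced
truncation. Section~\ref{sec:quality} contains the two steps and then the main
theorem, and Section~\ref{sec:concl} concludes.

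\bigskip\noindent
{\bf Notation.}
We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\mathrm F}$ for the
Frobenius norm. For symmetric matrices, $M\preceq N$ means that $N-M$ is positive
semidefinite. Singular values, and the eigenvalues $\lambda_i(\cdot)$ of a
positive semidefinite matrix, are listed in decreasing order and continued by
zeros. An empty block has norm $0$. A square matrix is stable if all its
eigenvalues have negative real part.

\section{Review of balanced truncation}\label{sec:BT}
Throughout, \eqref{eq:sys} is stable, controllable and observable. Its Gramians
are the positive definite solutions of
\begin{equation}\label{eq:lyap}
AP+PA^{\T}+BB^{\T}=0,\qquad A^{\T}Q+QA+CC^{\T}=0.
\end{equation}
The Hankel norm $\|H\|_{\mathrm H}$ is the norm of the Hankel operator of the
system, and
\[
\|H\|_{\cH_\infty}=\sup_{\omega\in\bbR}\|H(\iota\omega)\|,\qquad
\|H\|_{\cH_2}^2=\frac1{2\pi}\int_{\bbR}\|H(\iota\omega)\|_{\mathrm F}^2\,d\omega,
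\qquad \iota=\sqrt{-1}.
\]
Every stable system, controllable and observable or not, satisfies
\cite[Chapter 5]{anto}
\begin{equation}\label{eq:norms}
\|H\|_{\mathrm H}\le\|H\|_{\cH_\infty},\qquad \|H\|_{\cH_2}^2=\tr(B^{\T}QB).
\end{equation}

Let $P=SS^{\T}$ and $Q=RR^{\T}$, where $S$ and $R$ need not be square. The
nonzero singular values $\sigma_1\ge\dots\ge\sigma_n$ of $S^{\T}R$ are the Hankel
singular values. We fix an order $r$ with $\sigma_r>\sigma_{r+1}$ and put
\[
\delta=\sigma_r-\sigma_{r+1},\qquad \alpha=\sqrt{\|P\|},\qquad
\beta=\sqrt{\|Q\|},\qquad \kappa=\alpha\beta/\sigma_r,
\]
so that $0<\delta\le\sigma_r\le\alpha\beta$. Let
$\Sigma_1=\diag(\sigma_1,\dots,\sigma_r)$, and let $U_1$ and $V_1$ hold the
corresponding left and right singular vectors of $S^{\T}R$. The matrices
\begin{equation}\label{eq:XY}
X=SU_1,\qquad Y=RV_1\Sigma_1^{-1}
\end{equation}
satisfy
\begin{equation}\label{eq:rel}
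Y^{\T}X=I_r,\quad PY=X,\quad QX=Y\Sigma_1^2,\quad
\|X\|\le\alpha,\quad \|Y\|\le\beta/\sigma_r.
\end{equation}
Denote their reduced system \eqref{eq:proj} by $(\what A,\what B,\what C)$. Up to
a diagonal scaling of the state it is the usual balanced truncation, so its
transfer function is $H_{\bt}$. Because $\sigma_r>\sigma_{r+1}$, the matrix
$\what A$ is stable \cite{pesi}, \cite[Theorem 7.9]{anto}. Multiplying the second
equation in \eqref{eq:lyap} by $X^{\T}$ on the left and $X$ on the right gives
\begin{equation}\label{eq:redlyap}
\what A^{\T}\Sigma_1^2+\Sigma_1^2\what A+\what C\what C^{\T}=0 .
\end{equation}

As in \cite{zhli}, let $K_1$ and $K_2$ be the positive definite solutions of
\begin{equation}\label{eq:K}
\what AK_1+K_1\what A^{\T}+I_r=0,\qquad \what A^{\T}K_2+K_2\what A+I_r=0.
\end{equation}
We set
\[
k=\min\{\|K_1\|,\|K_2\|\},\qquad \chi=2k\kappa\|A\|,\qquad F(s)=(sI-\what A)^{-1}.
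\]
The next lemma is the familiar Lyapunov bound on the distance to instability;
compare \cite{heke}.

\begin{lemma}\label{lm:res}
We have $\|F(s)\|\le2k$ whenever $\re s\ge0$, and $\chi\ge1$.
\end{lemma}

\begin{proof}
If $v=(sI-\what A)x$, then
$2\re(x^*K_2v)=2(\re s)\,x^*K_2x+\|x\|^2\ge\|x\|^2$, so
$\|x\|\le2\|K_2\|\|v\|$. The same argument for $\what A^{\T}$ gives
$\|F(s)^{\T}\|\le2\|K_1\|$. Finally,
$1\le\|F(0)\|\|\what A\|\le2k\kappa\|A\|$.
\end{proof}

\section{Approximate balanced truncation}\label{sec:aBT}
Suppose that $\wtd S$ and $\wtd R$ have at least $r$ columns each, and that
\begin{equation}\label{eq:approx}
\wtd P=\wtd S\wtd S^{\T}\preceq P,\quad \wtd Q=\wtd R\wtd R^{\T}\preceq Q,\quad
\|P-\wtd P\|\le\epsilon_1,\quad \|Q-\wtd Q\|\le\epsilon_2 .
\end{equation}
Take a full SVD
\[
\wtd S^{\T}\wtd R=[\wtd U_1,\wtd U_2]
\begin{bmatrix}\wtd\Sigma_1&0\\0&\wtd\Sigma_2\end{bmatrix}
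[\wtd V_1,\wtd V_2]^{\T},
\]
with singular values $\wtd\sigma_i$ and
$\wtd\Sigma_1=\diag(\wtd\sigma_1,\dots,\wtd\sigma_r)$. The blocks
$\wtd S_i=\wtd S\wtd U_i$ and $\wtd R_i=\wtd R\wtd V_i$ satisfy
$\|\wtd S_i\|\le\alpha$, $\|\wtd R_i\|\le\beta$, and
\begin{equation}\label{eq:split}
\wtd P=\sum_{i=1}^2\wtd S_i\wtd S_i^{\T},\qquad
\wtd Q=\sum_{i=1}^2\wtd R_i\wtd R_i^{\T},\qquad
\wtd S_i^{\T}\wtd R_j=\begin{cases}\wtd\Sigma_i,&i=j,\\0,&i\ne j.\end{cases}
\end{equation}
Provided $\wtd\sigma_r>0$, approximate balanced truncation is the reduced system
$(\wtd A,\wtd B,\wtd C)$ obtained in \eqref{eq:proj} from
\[
\wtd X=\wtd S_1,\qquad \wtd Y=\wtd R_1\wtd\Sigma_1^{-1},
\]
and $\wtd H_{\bt}$ is its transfer function. For a nonsingular
$Z\in\bbR^{r\times r}$, the pair
\begin{equation}\label{eq:change}
\check X=\wtd XZ^{-\T},\qquad \check Y=\wtd YZ
\end{equation}
yields the similar system $(Z^{\T}\wtd AZ^{-\T},Z^{\T}\wtd B,Z^{-1}\wtd C)$,
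whose transfer function is again $\wtd H_{\bt}$.

\begin{remark}\label{rk:same}
Apart from padding by zeros, \cite{zhli} works with $\wtd U_1O_1$, $\wtd V_1O_2$
and $O_1^{\T}\wtd\Sigma_1O_2$ in place of $\wtd U_1$, $\wtd V_1$ and
$\wtd\Sigma_1$, for certain orthogonal $O_1$ and $O_2$. This is \eqref{eq:change}
with $Z=O_1$. Hence $\wtd H_{\bt}$ and $\|\wtd B\|$ are the same there as here.
\end{remark}

\section{Quality of the approximate reduced system}\label{sec:quality}
From now on \eqref{eq:approx} is assumed. We measure the errors in the Gramians by
\begin{equation}\label{eq:tau}
\tau=\frac{\max\{\beta^2\epsilon_1,\;\alpha^2\epsilon_2\}}{\sigma_r\delta}.
\end{equation}

\subsection{Associated bases}

\begin{lemma}\label{lm:bases}
If $\tau\le1/8$, then the following hold.
\begin{enumerate}
\item[\rm(a)] $\wtd\sigma_{r+1}\le\sigma_{r+1}$ and
      $\wtd\sigma_r\ge\sigma_r-\delta/2\ge\sigma_r/2$.
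\item[\rm(b)] The matrix $Z=\wtd S_1^{\T}Y$ is nonsingular, $\|Z\|\le1$, and the
      pair \eqref{eq:change} satisfies
      \[
      \|\check X-X\|\le4\tau\alpha,\qquad \|\check Y-Y\|\le4\tau\beta/\sigma_r .
      \]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), note that
\[
\sigma_i^2=\lambda_i(S^{\T}QS),\qquad
\lambda_i(S^{\T}\wtd QS)=\lambda_i(\wtd R^{\T}P\wtd R),\qquad
\lambda_i(\wtd R^{\T}\wtd P\wtd R)=\wtd\sigma_i^2 .
\]
Both $S^{\T}(Q-\wtd Q)S$ and $\wtd R^{\T}(P-\wtd P)\wtd R$ lie between $0$ and
$\tau\sigma_r\delta I$. By the min-max principle, applied twice,
$\sigma_i^2-2\tau\sigma_r\delta\le\wtd\sigma_i^2\le\sigma_i^2$. This gives (a),
since $\sigma_r^2-\sigma_r\delta/4\ge(\sigma_r-\delta/2)^2$.

For (b), introduce the residuals $E_P=(P-\wtd P)Y$ and
$E_Q=(Q-\wtd Q)X\Sigma_1^{-1}$. By \eqref{eq:rel} and \eqref{eq:tau},
\begin{equation}\label{eq:resid}
\|E_P\|\le\tau\delta/\beta\le\tau\alpha,\qquad
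\|E_Q\|\le\tau\delta/\alpha\le\tau\beta .
\end{equation}
Put $M=\wtd S_2^{\T}Y$ and $N=\wtd R_2^{\T}X\Sigma_1^{-1}$. In view of
\eqref{eq:split}, the relations $X=PY$ and $Y\Sigma_1=QX\Sigma_1^{-1}$ read
\begin{subequations}
\begin{align}
X&=\wtd S_1Z+\wtd S_2M+E_P,\label{eq:keyX}\\
Y\Sigma_1&=\wtd R_1\big(\wtd R_1^{\T}X\Sigma_1^{-1}\big)+\wtd R_2N+E_Q.
\label{eq:keyY}
\end{align}
\end{subequations}
The rest of the proof multiplies each of these on the left twice.

First multiply \eqref{eq:keyX} by $\wtd R_2^{\T}$ and \eqref{eq:keyY} by
$\wtd S_2^{\T}$:
\begin{equation}\label{eq:coupled}
N\Sigma_1=\wtd\Sigma_2^{\T}M+\wtd R_2^{\T}E_P,\qquad
M\Sigma_1=\wtd\Sigma_2N+\wtd S_2^{\T}E_Q .
\end{equation}
By (a) and \eqref{eq:resid}, the number $\mu=\max\{\|M\|,\|N\|\}$ therefore
satisfies $\sigma_r\mu\le\sigma_{r+1}\mu+\tau\delta$, that is, $\mu\le\tau$.

Next multiply \eqref{eq:keyX} by $Y^{\T}$:
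\[
D:=I-Z^{\T}Z=M^{\T}M+Y^{\T}(P-\wtd P)Y .
\]
Thus $D\succeq0$ and $\|D\|\le\tau^2+\tau\le9\tau/8<1$, so $Z$ is nonsingular and
$\|Z\|\le1$. Since $\check X(I-D)=\wtd S_1Z$, equation \eqref{eq:keyX} can be
written as $(\check X-X)(I-D)=XD-\wtd S_2M-E_P$. Hence
\[
\|\check X-X\|\le\frac{9/8+1+1}{1-9/64}\,\tau\alpha\le4\tau\alpha .
\]

Finally, the matrix $\Pi=\wtd R_1\wtd\Sigma_1^{-1}\wtd S_1^{\T}$ satisfies
$\Pi Y=\check Y$, $\Pi\wtd R_1=\wtd R_1$, $\Pi\wtd R_2=0$ and
$\|\Pi\|\le2\alpha\beta/\sigma_r$. Multiply \eqref{eq:keyY} by $I-\Pi$:
\[
(Y-\check Y)\Sigma_1=\wtd R_2N+E_Q-\Pi E_Q .
\]
The three terms on the right have norms at most $\tau\beta$, $\tau\beta$ and
$2\tau\beta$, which proves the bound on $\check Y-Y$.
\end{proof}

\subsection{Bounds on the difference of the reduced systems}
Write $H_{\df}=\wtd H_{\bt}-H_{\bt}$.

\begin{theorem}\label{thm:linear}
Assume \eqref{eq:approx}, $\sigma_r>\sigma_{r+1}$ and $\chi\tau\le1/36$. Then
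$\wtd A$ is well defined and stable, and
\begin{align}
\|H_{\df}\|_{\mathrm H}\le\|H_{\df}\|_{\cH_\infty}
   &\le48\chi\tau\,k\kappa\|B\|\|C\|,\label{eq:Hinf}\\
\|H_{\df}\|_{\cH_2}
   &\le\sqrt{\min\{r,m\}}\,
   \Big(\sigma_1b+18\chi\tau\,\alpha\|C\|\,\|K_2\|^{1/2}\|\wtd B\|\Big),
   \label{eq:H2}
\end{align}
where $b=\min\big\{4\tau\beta\|B\|/\sigma_r,\;\|\what B\|+\|\wtd B\|\big\}$.
\end{theorem}

\begin{proof}
Since $\chi\ge1$, we have $\tau\le1/36$, and Lemma~\ref{lm:bases} applies. The
pair $(\check X,\check Y)$ there gives a realization of $\wtd H_{\bt}$, which we
write as
\[
(\check A,\check B,\check C)=(\what A+\Delta_A,\;\what B+\Delta_B,\;\what C+\Delta_C).
\]
The lemma and \eqref{eq:rel} give
$\|\check B\|=\|Z^{\T}\wtd B\|\le\|\wtd B\|$ and
\[
\|\Delta_A\|\le\big[(1+4\tau)^2-1\big]\kappa\|A\|\le9\tau\kappa\|A\|,\qquad
\|\Delta_B\|\le b,\qquad \|\Delta_C\|\le4\tau\alpha\|C\| .
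\]
Let $\re s\ge0$ and $F=F(s)$. By Lemma~\ref{lm:res},
$\|F\Delta_A\|\le9\chi\tau\le1/4$. So
$sI-\check A=(sI-\what A)(I-F\Delta_A)$ is nonsingular, and $\check A$ and
$\wtd A$ are stable. From
$(sI-\check A)^{-1}=(I-F\Delta_A)^{-1}F=F+F\Delta_A(I-F\Delta_A)^{-1}F$ we get
\begin{equation}\label{eq:Hd}
H_{\df}=\what C^{\T}F\Delta_B+WF\check B,\qquad
W:=\big(\Delta_C^{\T}+\what C^{\T}F\Delta_A\big)(I-F\Delta_A)^{-1}.
\end{equation}
As $\|\what C\|\le\alpha\|C\|$ and $\chi\ge1$,
\[
\|W\|\le\tfrac43(4\tau+9\chi\tau)\,\alpha\|C\|\le18\chi\tau\,\alpha\|C\| .
\]

Both bounds now follow from \eqref{eq:Hd}. Using $\|F\|\le2k$ and
$\|\check B\|\le\|\check Y\|\|B\|\le\frac{10}9\beta\|B\|/\sigma_r$, we obtain
$\|H_{\df}(s)\|\le2k\kappa\|B\|\|C\|(4\tau+20\chi\tau)$, and so \eqref{eq:Hinf}.
By \eqref{eq:norms}, \eqref{eq:redlyap} and \eqref{eq:K},
\begin{align*}
\|\what C^{\T}F\Delta_B\|_{\cH_2}^2&=\tr(\Delta_B^{\T}\Sigma_1^2\Delta_B)
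   \le\min\{r,m\}\,\sigma_1^2b^2,\\
\|F\check B\|_{\cH_2}^2&=\tr(\check B^{\T}K_2\check B)
   \le\min\{r,m\}\,\|K_2\|\|\wtd B\|^2,
\end{align*}
and these give \eqref{eq:H2}.
\end{proof}

\begin{remark}\label{rk:sharp}
Since $\|\wtd B\|\le2\beta\|B\|/\sigma_r$, both bounds are $O(\epsilon)$ for a
fixed system and a fixed $r$, where $\epsilon=\max\{\epsilon_1,\epsilon_2\}$.
This order is attained. Take $r=1$ and
\[
A=-\begin{bmatrix}1/4&1/3\\1/3&1/2\end{bmatrix},\qquad
B=C=\begin{bmatrix}1\\1\end{bmatrix},
\]
so that $P=Q=\diag(2,1)$ and $H_{\bt}(s)=1/(s+1/4)$. For small $\epsilon>0$ let
$\wtd P=\wtd Q=P-\frac{\epsilon}2BB^{\T}$. Then $\wtd X$ and $\wtd Y$ are
multiples of the dominant eigenvector $(1,-\epsilon/2)^{\T}+O(\epsilon^2)$ of
$\wtd P$, and
\[
\wtd H_{\bt}(s)=\frac{c}{s+a},\qquad c=1-\epsilon+O(\epsilon^2),\quad
a=\frac14-\frac{\epsilon}3+O(\epsilon^2).
\]
Its Hankel norm is $c/(2a)=2+2\epsilon/3+O(\epsilon^2)$, and its squared
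$\cH_2$-norm is $c^2/(2a)=2-4\epsilon/3+O(\epsilon^2)$. Both equal $2$ for
$H_{\bt}$. So in each of the three norms $H_{\df}$ is at least a positive
multiple of $\epsilon$.
\end{remark}

\subsection{The transfer function bounds of Zhang and Li}
We list the constants of \cite{zhli}. The abbreviation $\theta$ is ours, and the
quantities called $\epsilon_b,\epsilon_c,\epsilon_{b2},\epsilon_{c2}$ there have
been written out. Let
\begin{gather*}
\varepsilon=\max\{\alpha\sqrt{\epsilon_2},\beta\sqrt{\epsilon_1}\}
   +\sqrt{\epsilon_1\epsilon_2},\qquad
\underline\delta=\delta-2\varepsilon,\qquad
\underline\sigma_r=\sigma_r-\varepsilon,\qquad
\theta=2\varepsilon/\underline\delta,\\
\epsilon_x=\sqrt{\epsilon_1}+\alpha\theta,\qquad
\epsilon_y=\frac{\sqrt{\epsilon_2}}{\sigma_r}+\frac{\beta}{\sigma_r}
   \Big(1+\frac{\underline\delta}{2\underline\sigma_r}
   +\frac{2\sigma_1}{\underline\sigma_r}\Big)\theta,\\
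\epsilon_a=\alpha\epsilon_y+\frac{\beta}{\sigma_r}\epsilon_x,\qquad
\eta_i=\|A\|\|K_i\|\epsilon_a\quad(i=1,2),
\end{gather*}
and
\begin{align*}
\xi_1&=\frac{\|K_1\|}{1-\eta_1}
   \Big(\|\what B\|\|B\|\epsilon_y+\|A\|\epsilon_a\Big),\\
\xi_2&=\frac{\|K_1\|}{1-2\eta_1}
   \Big(\beta\big(\underline\sigma_r^{-1}+\sigma_r^{-1}\big)\|B\|^2\epsilon_y
   +2\|A\|\epsilon_a\Big),\\
\zeta_1&=\frac{\|K_2\|}{1-\eta_2}
   \Big(\|\what C\|\|C\|\epsilon_x+\|A\|\epsilon_a\Big),\\
\zeta_2&=\frac{\|K_2\|}{1-2\eta_2}
   \Big(2\alpha\|C\|^2\epsilon_x+2\|A\|\epsilon_a\Big),\\
\epsilon_{\df,\mathrm H}&=\Big[2\sigma_1^2(\xi_1+\xi_2)+2(\zeta_1+\zeta_2)
   +(\xi_1+\xi_2)(\zeta_1+\zeta_2)\Big]^{1/2},\\
\epsilon_{\df,2}&=\sqrt{\min\{r,m\}}\,
   \Big[\sigma_1^2\big(\|\what B\|+\|\wtd B\|\big)\|B\|\epsilon_y
   +2\|\what B\|\|\wtd B\|\zeta_1+\|\wtd B\|^2\zeta_2\Big]^{1/2}.
\end{align*}

\begin{theorem}[{Zhang and Li \cite[Theorems 4.3 and 4.4]{zhli}}]\label{thm:main}
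Assume \eqref{eq:approx}, $\underline\delta>0$,
$\varepsilon/\underline\delta<1/2$ and $\eta_1,\eta_2<1/2$. Then
$\|H_{\df}\|_{\mathrm H}\le\epsilon_{\df,\mathrm H}$ and
$\|H_{\df}\|_{\cH_2}\le\epsilon_{\df,2}$. Consequently
\begin{align*}
\|H-\wtd H_{\bt}\|_{\mathrm H}&\le\|H-H_{\bt}\|_{\mathrm H}+\epsilon_{\df,\mathrm H},\\
\|H-\wtd H_{\bt}\|_{\cH_2}&\le\|H-H_{\bt}\|_{\cH_2}+\epsilon_{\df,2}.
\end{align*}
\end{theorem}

\begin{proof}
We check that Theorem~\ref{thm:linear} applies and that its bounds are no larger
than these. Dropping nonnegative terms and using
$0<\underline\sigma_r\le\sigma_r\le\sigma_1$, we find
\begin{gather*}
\epsilon_x\ge\theta\alpha,\qquad \epsilon_y\ge3\theta\beta/\sigma_r,\qquad
\epsilon_a\ge4\theta\kappa,\\
\xi_2\ge6\theta\|K_1\|\|B\|^2\beta^2/\sigma_r^2,\qquad
\zeta_2\ge2\theta\|K_2\|\|C\|^2\alpha^2 .
\end{gather*}
In particular $4\theta\le4\chi\theta\le2\eta_1<1$. Also
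$\tau\le\varepsilon^2/\delta^2\le\theta^2/4$. Hence
$\chi\tau\le\theta/16\le1/64$, and Theorem~\ref{thm:linear} applies. Since
$k^2\le\|K_1\|\|K_2\|$, inequality \eqref{eq:Hinf} gives
\begin{equation}\label{eq:cmp}
\|H_{\df}\|_{\mathrm H}\le\|H_{\df}\|_{\cH_\infty}\le3\theta k\kappa\|B\|\|C\|
\le\sqrt{\xi_2\zeta_2}\le\epsilon_{\df,\mathrm H}.
\end{equation}
Next, $8\tau\le3\theta$ implies $2b\le\|B\|\epsilon_y$, and
$(18\chi\tau)^2\le(9\theta/8)^2\le\theta$. Squaring \eqref{eq:H2}, we get
\begin{align*}
\frac{\|H_{\df}\|_{\cH_2}^2}{\min\{r,m\}}
&\le2\sigma_1^2b^2+2\theta\alpha^2\|C\|^2\|K_2\|\|\wtd B\|^2\\
&\le\sigma_1^2\big(\|\what B\|+\|\wtd B\|\big)\|B\|\epsilon_y+\|\wtd B\|^2\zeta_2 ,
\end{align*}
so $\|H_{\df}\|_{\cH_2}\le\epsilon_{\df,2}$. The last two assertions follow by
the triangle inequality.
\end{proof}

\begin{remark}
The classical bound for exact balanced truncation is
$\|H-H_{\bt}\|_{\cH_\infty}\le2\sum_{j>r}\sigma_j$ \cite[Theorem 7.9]{anto}.
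Under the hypotheses of either theorem above, it extends to
\[
\|H-\wtd H_{\bt}\|_{\cH_\infty}\le2\sum_{j>r}\sigma_j+48\chi\tau\,k\kappa\|B\|\|C\| .
\]
Under those of Theorem~\ref{thm:main}, the last term is at most
$\epsilon_{\df,\mathrm H}$, as in \eqref{eq:cmp}.
\end{remark}

\begin{remark}
We have stated $\zeta_1$ and $\zeta_2$ as they appear in
\cite[Lemma 4.4]{zhli}. The Lyapunov estimate from which they are derived there,
\cite[Lemma B.1]{zhli}, puts a factor $\|\Sigma_1^2\|=\sigma_1^2$ in front of
$\|A\|\epsilon_a$. For $\sigma_1>1$ that derivation therefore gives larger
constants than the stated ones. Our proof discards the terms in question, so it
establishes Theorem~\ref{thm:main} both with and without this factor.
\end{remark}

\section{Concluding Remarks}\label{sec:concl}
We have derived the theorem of Zhang and Li from the two identities
\eqref{eq:keyX} and \eqref{eq:keyY} and the resolvent identity. The argument is
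short for the same reason that its bounds are linear in the Gramian errors: it
never factors $P-\wtd P$ or $Q-\wtd Q$, and it subtracts the transfer functions
before taking norms.

The setting remains that of \cite{zhli}: approximation from below, a gap at
$\sigma_r$, and sufficiently small errors. The numbers $\kappa$ and $\chi$ depend
on the realization \eqref{eq:sys} and can be large. Remark~\ref{rk:sharp} shows
only that the order in $\epsilon$ is optimal, and we have not tried to optimize
the constants.

\end{document}
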